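\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Read}{\operatorname{Read}}
\newcommand{\Write}{\operatorname{Write}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\vect}[1]{\mathbf{#1}}

\title[Which problems have a stable algorithm?]{Which problems have a stable algorithm in the standard model of rounding?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

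\begin{abstract}
We consider algorithms, with arbitrary branches and loops, that must work for all rounding errors allowed by the standard $(1+\delta)$ model with unit roundoff $u$ and unbounded exponents. Errors are measured coordinatewise. We determine the least error attainable on an arbitrary problem, up to a constant factor in $u$ and an additive $O(u)$. Apart from computability and the rounding of the data, there is exactly one obstruction: an algorithm cannot notice that all its numbers have been raised to a common power $1+O(u/\log(1/u))$. As a consequence, in this model the logarithm has no forward stable algorithm, and matrix multiplication and inversion have no mixed forward-backward stable algorithm with constants polynomial in the dimension.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Most rounding error analyses rest on a single assumption, the \emph{standard model}
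\begin{equation}\label{eq:model}
\fl(a\circ b)=(a\circ b)(1+\delta),\qquad |\delta|\le u=2^{-t},\qquad \circ\in\{+,-,\times,/\},
\end{equation}
and aim at one of three conclusions \cite{dJ,Hig}:
\begin{enumerate}
\item \emph{forward stability}: the error is no larger than the condition number explains;
\item \emph{mixed stability}: the computed input--output pair is close to an exact one;
\item \emph{backward stability}: the output is exact for slightly different data.
\end{enumerate}
Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} formalized these notions for all sizes and precisions at once, in coordinatewise relative error and with constants polynomial in the dimension. They isolated the \emph{amenable} problems, whose condition number varies slowly, and proved that forward stable algorithms for \emph{compatible} amenable problems can be composed. Their theorem builds stable algorithms out of stable algorithms. When it does not apply, we do not learn whether the decomposition was badly chosen or no stable algorithm exists.

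Consider the product of two matrices. Each entry is computed backward stably by an inner product, but different entries call for different perturbations of the data \cite[Section 3.5]{Hig}. For the outer product, passing to mixed stability removes this difficulty. One may expect that a sufficiently careful algorithm removes it for every product. Likewise, $\exp$ and $\log$ are both amenable \cite{Bel}, and one may expect both to have forward stable algorithms.

This suggests some basic questions. \emph{Does every reasonable problem have a stable algorithm? If not, what stands in the way, and can it be read off from the problem?}

We answer them for algorithms whose stability follows from \eqref{eq:model} alone. Write $x^{[\lambda]}$ for the vector with coordinates $\operatorname{sign}(x_i)|x_i|^\lambda$.

\begin{corollary}[Informal version of Theorem \ref{th:main} and Corollaries \ref{cor:mixed}, \ref{cor:forward}]
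Leave questions of computability aside, and let $\lambda$ range over $|\log\lambda|\le u/t$. In the standard model with unbounded exponents,
\begin{itemize}
\item an amenable function $f$ has a forward stable algorithm if and only if $f(x^{[\lambda]})$ and $f(x)^{[\lambda]}$ agree to within the error that forward stability tolerates;
\item an everywhere defined function has a mixed stable algorithm if and only if each input $x$ has an answer $y$ for which $(x^{[\lambda]},y^{[\lambda]})$ stays within $O(u)$ of the graph.
\end{itemize}
The hidden constants may grow polynomially with the dimension.
\end{corollary}

Theorem \ref{th:main} itself needs no amenability, smoothness or algebraicity, and it allows any domain. It shows that both expectations above are wrong in this model. The exponential has a forward stable algorithm and the logarithm has none. For the product of an $n\times3$ and a $3\times n$ matrix, the best constant in a mixed error bound is $2^{\Theta(n)}$, whereas it is polynomial for inner dimension $2$.

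This also settles a point left open in \cite[Section 1.1]{BNV}, where no composition theorem was found for the stronger notions of stability. For mixed stability the analogous theorem is false in the standard model, and no change of algorithm repairs it. There are compatible amenable problems with mixed stable algorithms whose composition has no mixed stable algorithm at all.

\subsection{Why the standard model?}
The machines of \cite{BNV} run in one binary floating-point system. We require instead, as in \cite{DDH}, that the error bound hold for \emph{every} choice of the $\delta$'s in \eqref{eq:model}. This distinction is essential, and it fixes the meaning of our results.
\begin{enumerate}
\item An analysis that uses only \eqref{eq:model} proves a bound of this kind. Our negative results say that no such analysis can succeed, whatever algorithm it treats.
\item If multiplication by $2$ is known to be exact, the obstruction disappears (Remark \ref{rem:scaling}). So our lower bounds do not apply to programs that exploit the binary format. They identify a property of that format which \eqref{eq:model} omits and which a complete theory of stability needs.
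\item The obstruction only matters for numbers whose exponents are large compared with $t$. As in \cite{BNV}, exponents are unbounded here. We make no claim about the errors observed in double precision.
\end{enumerate}
The positive results are existence theorems. The algorithms behind them transfer the work to integer arithmetic and are not proposed for practical use.

\subsection{Outline and contributions}
Section \ref{sec:related} discusses earlier work. Sections \ref{sec:metric} and \ref{sec:stability} fix the metric, the machines and the notions of stability. Section \ref{sec:main} contains the main result. It shows that power maps cannot be detected, and then that nothing else is hidden from an algorithm. Section \ref{sec:examples} applies the resulting criteria to elementary functions and polynomial maps. Section \ref{sec:product} treats matrix multiplication, and Section \ref{sec:conclusions} concludes. Two technical proofs are given in the appendix.

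\section{The approach of Demmel, Dumitriu and Holtz}\label{sec:related}

The closest earlier work is that of Demmel \cite{Dem} and of Demmel, Dumitriu and Holtz \cite{DDH}; see also the survey \cite{DDHK}. They ask which polynomials can be evaluated with relative error below $1$ when the $\delta$'s are chosen by an adversary. They give a necessary condition on the zero set, and a decision procedure for homogeneous integer polynomials on $\mathbb{C}^n$. In particular $x+y+z$ cannot be evaluated accurately, so \eqref{eq:model} is weaker than the bit models of arithmetic. We take the adversarial point of view from them. Their results do not reach our questions, for two reasons.
\begin{itemize}
\item They concern accuracy regardless of conditioning. The sum $x+y+z$ has a backward stable algorithm, so it is no obstacle to stability.
\item They concern finite algorithms that are exact when all $\delta$'s vanish. This excludes iterations, digit extraction and transcendental problems, all of which we must allow.
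\end{itemize}
Miller's lower bound for matrix multiplication \cite{Mil} concerns the cost of a restricted class of stable algorithms. The work on composition \cite{Bor,BNV,ZH} gives sufficient conditions for the stability of a given algorithm. Finite-precision machines with loops are studied in \cite{Cuc,MS}, with a view to decision problems. We know of no earlier characterization of the problems that have stable algorithms.

Several of our tools are borrowed. The minimax quantity of Definition \ref{def:intrinsic} is a radius of information \cite{TWW}; the new point is to find out what the information is. Conjugating arithmetic by power maps is familiar from Maslov dequantization \cite{Vir}. Extracting the digits of a logarithm by repeated squaring is classical \cite[Section 1.2.2]{Knu}. The configuration in Section \ref{sec:product} is a von Staudt construction of repeated squaring, as used for order types in \cite{GPS}.

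\section{Relative error and power maps}\label{sec:metric}

For $x,y\in\R^m$ with the same sign pattern in $\{-1,0,1\}^m$, let
\[
\dist(x,y)=\max_{i\,:\,x_i\ne0}|\log(x_i/y_i)|,
\]
with $\dist(0,0)=0$. If the sign patterns differ, the distance is $\infty$. Pryce's metric \cite{Pry}, used in \cite{BNV}, takes the Euclidean norm of the same logarithms. The two differ by a factor of at most $\sqrt m$, which does not affect any notion of stability below. Logarithms are natural.

The power maps satisfy
\[
(x^{[\lambda]})^{[\mu]}=x^{[\lambda\mu]},\qquad \dist(x^{[\lambda]},y^{[\lambda]})=\lambda\dist(x,y)\qquad(\lambda,\mu>0).
\]
Throughout, $u=2^{-t}$ with an integer $t\ge7$.

\begin{definition}[Twin]
A pair $(x,\lambda)$ is a \emph{$u$-twin} of $z\in\R^m$ if
\[
|\log\lambda|\le u/t\quad\text{and}\quad\dist(x,z^{[\lambda]})\le u .
\]
\end{definition}

For a twin we have $|\lambda-1|\le1.01\,u/t$. A twin need not be close to $z$, because $\dist(z,z^{[\lambda]})=|\lambda-1|\max_{z_i\neq0}|\log|z_i||$ is unbounded in $z$.

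\section{Numerical stability of algorithms}\label{sec:stability}

\subsection{Machines}
A \emph{machine} is a finite program with real registers and an exact discrete memory. At the start, the discrete memory holds the size index $k$ of the problem and the precision. The machine can copy a real register and branch on its sign. It can also perform the following \emph{rounded instructions}:
\begin{itemize}
\item load an input coordinate, the unit roundoff, or one of finitely many built-in constants;
\item apply $+,-,\times$ or $/$ to two real registers.
\end{itemize}
The result of each rounded instruction is multiplied by some $1+\delta$, with $|\delta|$ at most the unit roundoff. Discrete data affect the real registers only through the choice of instructions. The output is read from the real registers. Two stored numbers can be compared exactly, since their computed difference has the right sign.

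A \emph{run} is the computation determined by one choice of the $\delta$'s. It \emph{fails} if it divides by zero or does not halt. A machine \emph{with oracle} may also query a fixed set of integers. Oracles let us separate rounding from computability. All our lower bounds allow them, and the algorithms in Section \ref{sec:examples} and Corollary \ref{cor:product} do not use them.

\subsection{Scalable functions and stability}
Following \cite{BNV}, a \emph{scalable function} $f$ is a sequence of maps $f_k:S_k\to\R^{n_k}$ with $S_k\subseteq\R^{m_k}$. We put $M_k=\max\{m_k,n_k\}$ and write $\Gamma_k$ for the graph of $f_k$. Polynomials are nondecreasing, at least $1$, and evaluated at $M_k$ unless stated otherwise. For a single map they are constants.

Let $\kappa(f,x)$ be the condition number in Pryce's metric, and $\tk=1+\kappa$. For a smooth nonvanishing function of one variable, $\kappa=|xf'(x)/f(x)|$. The only property of amenable functions that we use follows from \cite[Definition 5.1, Lemma 3.4]{BNV}. There is a polynomial $b$ such that, if $x\in S_k$ and $\dist(x,x')\le r\le1/(b\,\tk(f,x))$ with $r>0$, then
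\begin{equation}\label{eq:amenable}
x'\in S_k,\qquad \tk(f,x')\le b\,\tk(f,x),\qquad \dist(f(x),f(x'))\le b\,\tk(f,x)\,r .
\end{equation}

\begin{definition}[Stability in the standard model]
A machine is forward, mixed or backward stable for $f$ if there is a polynomial $a$ such that, for all $k$ and $x\in S_k$, every run with unit roundoff $u$ in the stated range returns an output $y$ as follows.
\begin{itemize}
\item \emph{Forward:} if $a\,\tk(f,x)u\le1$, then $\dist(y,f(x))\le a\,\tk(f,x)u$.
\item \emph{Mixed:} if $au\le1$, then $\dist((x,y),\Gamma_k)\le au$.
\item \emph{Backward:} if $au\le1$, then $y=f(x')$ for some $x'\in S_k$ with $\dist(x,x')\le au$.
\end{itemize}
\end{definition}

These are \cite[Definitions 4.3--4.5]{BNV}, required of all runs.

\section{The intrinsic error of a problem}\label{sec:main}

\subsection{Twin runs}
Let $\F_u$ be the binary floating-point system with $t$ digits and unbounded exponents, and let $\fl$ denote rounding to nearest in $\F_u$. Start a machine on $z$ with unit roundoff $8u$, and apply $\fl$ to the exact result of each rounded instruction. We call this the \emph{reference run} on $z$.

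\begin{lemma}\label{lem:twin}
For every machine, with or without oracle, there is a $t_0$ such that the following holds for $t\ge t_0$. If $(x,\lambda)$ is a $u$-twin of $z$, then some run on $x$ with unit roundoff $8u$ executes the same instructions as the reference run on $z$. If its output is $y'$ and that of the reference run is $y$, then $\dist(y',y^{[\lambda]})\le u$.
\end{lemma}

\begin{proof}
Choose $t_0\ge7$ so that $\fl(c)$ has modulus in $[u,1/u]$ for every nonzero built-in constant $c$. Put $\varepsilon=\lambda-1$ and $\tau=\log(1/u)$, so that $|\varepsilon|\tau\le u$. Define
\[
\psi(\ell)=\operatorname{sign}(\ell)\max\{|\ell|-\tau,0\},\qquad w(c)=e^{\varepsilon\psi(\log|c|)},\qquad \varphi(c)=c\,w(c),
\]
and $\varphi(0)=0$. The function $\psi$ is $1$-Lipschitz and $|\psi(\ell)-\ell|\le\tau$. Hence $\varphi$ is odd, preserves signs, fixes the numbers of modulus in $[u,1/u]$, and satisfies
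\begin{equation}\label{eq:phi}
\dist(\varphi(c),c^{[\lambda]})\le u,\qquad \dist(\varphi(\fl(c)),\varphi(c))\le2u .
\end{equation}

In the run on $x$ we store $\varphi(c)$ wherever the reference run stores $c$. Both runs then take the same branches, and \eqref{eq:phi} gives the claim about the outputs. It remains to check that the new run is admissible. Since $e^{5u}-1\le8u$, it suffices that each stored number be within distance $5u$ of the exact result of its instruction.

\emph{Loads.} The rounded constants and the number $8u$ are fixed by $\varphi$. For an input, \eqref{eq:phi} gives $\dist(\varphi(\fl(z_i)),x_i)\le4u$.

\emph{Products and quotients.} We have $|\psi(\ell_1)\pm\psi(\ell_2)-\psi(\ell_1\pm\ell_2)|\le3\tau$. So $\varphi(a)\varphi(b)$ is within $3u$ of $\varphi(ab)$, and within $5u$ of $\varphi(\fl(ab))$. Quotients are treated in the same way.

\emph{Sums and differences.} Let $a,b\in\F_u$ with $|a|\ge|b|$, and put $c=a+b$. If $b=0$ or $c=0$, there is no error. Otherwise let $R=|a/b|\ge1$. Then $|w(b)/w(a)-1|\le R^{|\varepsilon|}-1\le|\varepsilon|(R-1)$, and therefore
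\[
\left|\frac{\varphi(a)+\varphi(b)}{w(a)}-c\right|\le|\varepsilon|(|a|-|b|)\le|\varepsilon||c| .
\]
Thus $\varphi(a)+\varphi(b)$ is within $u$ of $c\,w(a)$. Both $a$ and $b$ are integer multiples of the unit in the last place of $b$, which exceeds $u|b|$. Hence $|c|>u|b|$, and $|c|/2\le|a|\le|c|+|b|\le2|c|/u$. It follows that
\[
\dist(c\,w(a),\varphi(c))\le|\varepsilon|\log(2/u)\le u .
\]
Together with \eqref{eq:phi}, the total error is at most $4u$.
\end{proof}

The last step explains the bound $u/t$ in the definition of a twin: a subtraction can cancel only about $t$ digits. Note also that the second run loads constants with correct rounding. It agrees with ordinary binary arithmetic on operands and results of modulus in $[u,1/u]$.

\subsection{Reading and writing}
We next show that a machine can learn everything about its input except $\lambda$. Let $\D$ consist of $0$ and the numbers $\pm2^\ell$ with $\ell$ a dyadic rational. Such a number is kept in the discrete memory as a sign and an exponent.

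\begin{lemma}\label{lem:rw}
There are subroutines $\Read$, from a real register to $\D$, and $\Write$, from $\D$ to a real register, with the following property. For each run with unit roundoff $u/1024$ there is one number $\lambda$, with $|\log\lambda|\le u/t$, such that all calls in that run terminate and satisfy
\[
\dist(\Read(r)^{[\lambda]},r)\le u/2,\qquad \dist(\Write(z),z^{[\lambda]})\le u .
\]
On an argument $c\neq0$, each takes $O\bigl((t+\log(1+|\log|c||))^2\bigr)$ rounded instructions.
\end{lemma}
\begin{proof}
See Appendix \ref{app:rw}.
\end{proof}

The errors do not grow with the size of the argument, and the same unknown $\lambda$ serves for all inputs and outputs.

\subsection{The main theorem}
It is convenient to treat all ways of measuring error together. A \emph{task} specifies, for each $k$ and $u$, a set $X\subseteq\R^{m_k}$ of inputs and a function $\err:X\times\R^{n_k}\to[0,\infty]$ with
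\[
\err(x,y')\le\err(x,y)+\dist(y,y').
\]
The \emph{worst-case error} of a machine is the supremum of $\err(x,y)$ over all $x\in X$ and all runs on $x$, where $y$ is the output. It is $\infty$ if one of these runs fails.

\begin{definition}[Intrinsic error]\label{def:intrinsic}
For $z\in\R^{m_k}$ and $y\in\R^{n_k}$, let
\[
e(z,y)=\sup\bigl\{\err(x,y^{[\lambda]}) : (x,\lambda)\text{ is a $u$-twin of }z,\ x\in X\bigr\},
\]
with $\sup\emptyset=0$. The \emph{intrinsic error} of the task is
\[
E(k,u)=\sup_z\,\inf_y\,e(z,y).
\]
\end{definition}

No algorithm appears in this definition.

\begin{theorem}\label{th:main}
Fix any task. The following statements concern its instance $(k,u)$, for all $k$.
\begin{enumerate}
\item[(i)] Every machine, with or without oracle, has worst-case error at least $E(k,u)-u$ when run with unit roundoff $8u$ and $t\ge t_0$. Here $t_0$ depends only on the machine.
\item[(ii)] Some machine with oracle has worst-case error at most $E(k,u)+4u$ when run with unit roundoff $u/1024$, for all $t\ge7$.
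\item[(iii)] Suppose that a vector $y$ with $e(z,y)\le\eta(k,u)$ can be computed from $(k,t,z)$, with exact signs and to any relative accuracy, for every $z\in\D^{m_k}$ that has a twin in $X$. Then a machine without oracle has worst-case error at most $\eta(k,u)+3u$ when run with unit roundoff $u/1024$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let the worst-case error be $\eta<\infty$, and let $z$ have a twin in $X$. By Lemma \ref{lem:twin}, the reference run on $z$ does not fail. Call its output $y$. For each twin $(x,\lambda)$ with $x\in X$, some run on $x$ returns a $y'$ within $u$ of $y^{[\lambda]}$. Hence $\err(x,y^{[\lambda]})\le\eta+u$. Since $y$ does not depend on the twin, $e(z,y)\le\eta+u$.

(iii) The machine loads $x\in X$ and applies $\Read$ to each coordinate, obtaining $z\in\D^{m_k}$. In its discrete memory it computes $\tilde y\in\D^{n_k}$ within $u$ of $y$. It then applies $\Write$ to each coordinate of $\tilde y$. Let $\lambda$ be the number that Lemma \ref{lem:rw} attaches to this run. Then $(x,\lambda)$ is a $u$-twin of $z$, so $\err(x,y^{[\lambda]})\le\eta(k,u)$. The output is within $u+\lambda u\le3u$ of $y^{[\lambda]}$.

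(ii) For each of the countably many triples $(k,t,z)$, choose $y$ with $e(z,y)\le E(k,u)+u$. Store $\tilde y$ in the oracle and proceed as in (iii).
\end{proof}

\subsection{Criteria for stability}
The \emph{mixed task} of $f$ has $X=S_k$ and $\err(x,y)=\dist((x,y),\Gamma_k)$. We call its intrinsic error the \emph{intrinsic mixed error}.

\begin{corollary}\label{cor:mixed}
A scalable function has a mixed stable machine with oracle if and only if, for some polynomial $a$, its intrinsic mixed error is at most $au$ whenever $au\le1$.

If $S_k=\R^{m_k}$ for all $k$, an equivalent condition is that, for some polynomial $a$ and whenever $au\le1$, every $x$ has a $y$ with
\[
\dist\bigl((x^{[\lambda]},y^{[\lambda]}),\Gamma_k\bigr)\le au\quad\text{for all }|\log\lambda|\le u/t .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:main}, absorbing the constants and $2^{t_0}$ into $a$. For the second statement, note that $\err$ is also $1$-Lipschitz in $x$.
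\end{proof}

For forward stability, the choice of $y$ can be eliminated.

\begin{corollary}\label{cor:forward}
A scalable function $f$ has a forward stable machine with oracle if and only if there is a polynomial $a$ with the following property. Let $x,x'\in S_k$, let $(x',\lambda)$ be a $u$-twin of $x$, and put $K=\max\{\tk(f,x),\tk(f,x')\}$. Then
\begin{equation}\tag{F}\label{eq:F}
aKu\le1\quad\Longrightarrow\quad\dist\bigl(f(x'),f(x)^{[\lambda]}\bigr)\le aKu .
\end{equation}
If $f$ is amenable, it is enough to require this for $x'=x^{[\lambda]}$.
\end{corollary}

\begin{proof}
Given $a$, consider the task
\[
X=\{x\in S_k:8a\,\tk(f,x)u\le1\},\qquad \err(x,y)=\dist(y,f(x))/\tk(f,x).
\]

Suppose that a machine is forward stable with polynomial $a$. We may assume $a\ge2^{t_0}$. Theorem \ref{th:main}(i) gives $E\le(8a+1)u$. For $x,x'\in X$ as in the statement, choose $y$ with $e(x,y)\le(8a+2)u$. The twins $(x,1)$ and $(x',\lambda)$ give
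\[
\dist(f(x'),f(x)^{[\lambda]})\le\dist(f(x'),y^{[\lambda]})+\lambda\dist(y,f(x))\le3(8a+2)Ku .
\]
So \eqref{eq:F} holds with the polynomial $3(8a+2)$.

Conversely, assume \eqref{eq:F} with $a\geq 2^7$. Among the twins of $z$ in $X$, choose $(x_0,\lambda_0)$ with $\tk(f,x_0)$ at most twice the infimum, and put $y=f(x_0)^{[1/\lambda_0]}$. If $(x,\lambda)$ is any twin of $z$ in $X$, then $(x,\lambda/\lambda_0)$ is a $4u$-twin of $x_0$, and $K\le2\tk(f,x)$ for this pair. Applying \eqref{eq:F} with $4u$ gives $\err(x,y^{[\lambda]})\le8au$. Hence $E\le8au$, and Theorem \ref{th:main}(ii) provides the machine.

Finally, let $f$ be amenable and assume \eqref{eq:F} for exact powers. Take any twin $(x',\lambda)$ of $x$ with $(a+1)bKu\le1$. By \eqref{eq:amenable} at $x'$, the point $x^{[\lambda]}$ lies in $S_k$, has $\tk\le bK$, and satisfies $\dist(f(x^{[\lambda]}),f(x'))\le bKu$. So \eqref{eq:F} holds for all twins with the polynomial $(a+1)b$.
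\end{proof}

\begin{remark}\label{rem:scaling}
Suppose that doubling is exact. The numbers $R_j$ in Appendix \ref{app:rw} can then be obtained from $1$ by doubling, and Lemma \ref{lem:rw} holds with $\lambda=1$. Answering $f(x_0)$, for any $x_0\in S_k$ within $u$ of $z$, now has mixed error $O(u)$. Thus every function has a mixed stable machine with oracle.

Without exact doubling, the same answer for a twin $x_0$ of $z$ has mixed error $O(u+u\Lambda/t)$, if all nonzero input and output coordinates have logarithms of modulus at most $\Lambda$. Large exponents are therefore necessary for any obstruction to mixed stability.
\end{remark}

\section{Problems with and without stable algorithms}\label{sec:examples}

\subsection{Elementary functions}
\emph{The exponential has a forward stable algorithm.} Here $\tk=1+|x|$, so we may assume $|x|\le1/u$. Let $(x,\lambda)$ be a twin of $z$. Then $|\log|z||=O(t)$ if $|z|\ge1$, while $|z|^{1/2}|\log|z||$ is bounded for $|z|\le1$. In both cases $|z^{[\lambda]}-z|=O(\tk u)$, and so
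\[
\dist\bigl(e^x,(e^z)^{[\lambda]}\bigr)=|x-\lambda z|=O(\tk u).
\]
Theorem \ref{th:main}(iii) applies with $y=e^z$.

\emph{The logarithm has none.} Take $x=e^L$ with $L\ge1$, and $\lambda=e^{u/t}$. Then $\tk\le2$ at $x$ and at $x^{[\lambda]}$, but
\[
\dist\bigl(\log(x^{[\lambda]}),(\log x)^{[\lambda]}\bigr)=|\log\lambda-(\lambda-1)\log L|
\]
is unbounded in $L$ for each $u$. So \eqref{eq:F} fails.

\emph{Neither has $\sin(\log x)$}, which is amenable on $(0,\infty)$ by \cite[Section 3.5]{Bel}. Take $L\in\pi/4+\pi\mathbb{Z}$ with $L\ge\pi t/u$, and $\lambda=1+\pi/L$. The condition number is $1$ at $e^L$ and at $e^{\lambda L}$, and the two values have opposite signs. By Lemma \ref{lem:twin}, no machine can even guarantee the sign at such points.

\emph{Having a forward stable algorithm is not preserved by composition.} On $(1,\infty)$ let $h(x)=1+1/\log x$ and $g(y)=1/(y-1)$, so that $g\circ h=\log$. The obvious algorithm for $g$ is forward stable. For $h$, put $L=\log x$ and note that $\tk=\tk(h,x)\ge1/L$. If $(x,\lambda)$ is a twin of $z$ and $2\tk u\le1$, then $|\lambda\log z-L|\le u\le L/2$, so $\dist(\log z,L)=O(\tk u)$. The map $L\mapsto1+1/L$ does not increase distances, and $\log h(x)\le1/L$. Hence $\dist(h(z)^{[\lambda]},h(x))=O(\tk u)$, and Theorem \ref{th:main}(iii) gives a forward stable algorithm for $h$.

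\subsection{Polynomial maps}
For polynomial maps, a combinatorial property of the monomials is sufficient. Set some of the variables to zero, and let $L$ assign a real weight to each remaining variable. The \emph{gap} of a surviving monomial $x^\alpha$ of a component $f_j$ is $\max_\beta\langle\beta,L\rangle-\langle\alpha,L\rangle$, where $\beta$ runs over the surviving monomials of $f_j$.

\begin{definition}[Tie constant]
A number $\Delta\ge1$ is a \emph{tie constant} of $f$ if, for every such $L$ and every $T>0$, there is a weight vector $B$ with $\|B-L\|_\infty\le\Delta T$ such that, within each component, $\langle\alpha,B\rangle$ is the same for all monomials of gap at most $T$.
\end{definition}

\begin{proposition}\label{prop:poly}
Let $f:\R^m\to\R^n$ have integer coefficients, degree at most $d$ and tie constant $\Delta$. Suppose that the moduli of the coefficients of each component sum to at most $2^h$, where $d,h\ge1$. There is a universal polynomial $p=p(m,n,d,h)$ such that, if $p\Delta u\le1$, every $z$ has an answer $y$ with $e(z,y)\le p\Delta u$ for the mixed task.

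For $z\in\D^m$, this answer is computable from $f$, $t$ and $z$. Moreover, $y_j\ne0$ if $f_j$ has a monomial that does not vanish at $z$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

By Theorem \ref{th:main}(iii), a computable family with $d$, $h$ and $\Delta$ polynomial in $M_k$ has a mixed stable algorithm. We record three bounds on $\Delta$.

\smallskip
\emph{(a) Every polynomial map has tie constant $m(2d)^{m-1}$.} Consider the differences $\alpha-\alpha'$ of exponents of gap at most $T$ in a common component. They are integer vectors of $1$-norm at most $2d$, and $|\langle\alpha-\alpha',L\rangle|\le T$. Choose among them a basis $\gamma_1,\dots,\gamma_r$ of their span. Cramer's rule on a nonsingular $r\times r$ submatrix gives a $Z$ with $\langle\gamma_i,Z\rangle=\langle\gamma_i,L\rangle$ and $\|Z\|_\infty\le r(2d)^{r-1}T$. Take $B=L-Z$.

\smallskip
\emph{(b) The product of an $n\times2$ and a $2\times n$ matrix has tie constant $2n$.} Both monomials of $a_{i1}b_{1j}+a_{i2}b_{2j}$ have gap at most $T$ exactly when $L(a_{i1})-L(a_{i2})$ and $L(b_{2j})-L(b_{1j})$ differ by at most $T$. Join two of these at most $2n$ numbers when this happens. Each connected component lies in an interval of length $2nT$. Move its members to a common value by changing the weights of the $a_{i1}$ and $b_{2j}$.

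\smallskip
\emph{(c) The maximal minors of an $n\times(n+1)$ matrix have tie constant $1$.} The argument is that of the tropical Cramer rule \cite{RST}. If no minor has a surviving monomial, there is nothing to prove. Otherwise permute rows and columns and use duality for the assignment problem. This gives numbers $r_i,c_j$ whose slacks $\sigma_{ij}=r_i+c_j-L_{ij}$ are nonnegative on the surviving entries, with $\sigma_{ii}=0$ for $i\le n$.

View each surviving entry as an arc $i\to j$ of length $\sigma_{ij}$. Let $D_i$ be the distance from $i$ to $n+1$. If there is no path, let $D_i$ be the largest finite distance. Replace $r_i$ by $r_i-D_i$ and $c_j$ by $c_j+D_j$. The slacks remain nonnegative, and they vanish on the diagonal and on shortest paths to $n+1$.

A surviving monomial of the minor omitting column $i\le n$ contains a path from $i$ to $n+1$. In that case a shortest path, completed by diagonal entries, gives a monomial of slack zero. For the minor omitting column $n+1$, the diagonal is such a monomial. Hence the gap of every monomial is the sum of its slacks. Put $B_{ij}=r_i+c_j$ if $\sigma_{ij}\le T$, and $B_{ij}=L_{ij}$ otherwise.

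\begin{corollary}\label{cor:positive}
In the standard model, matrix products of inner dimension $2$ have a mixed stable algorithm. Determinants and nonsingular linear systems have backward stable algorithms.
\end{corollary}
\begin{proof}
The first claim follows from (b). By (c), the maximal minors of $[A\ \ b]$ have a mixed stable algorithm. For the determinant, absorb the forward error into one row. For a nonsingular system the computed $\det A$ is nonzero, so we can apply Cramer's rule. This gives $\hat x=Dx'$ with $A'x'=b'$, where $A'$ is nonsingular, $(A',b')$ is close to $(A,b)$, and the diagonal matrix $D$ is close to $I$. Then $(A'D^{-1})\hat x=b'$.
\end{proof}

For linear systems, the classical practical result is Skeel's theorem on iterative refinement \cite{Ske}, which needs hypotheses on conditioning and scaling.

\section{An unstable product}\label{sec:product}

We now show that Corollary \ref{cor:positive} breaks down at inner dimension $3$. The rows of $A$ and the columns of $B$ will be lines and points in the projective plane. Their incidences force one projective invariant to equal $2^{2^N}$, and a power map changes this number.

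\begin{theorem}\label{th:product}
Let $N\ge1$ and $n\ge3N+4$. The intrinsic mixed error $E$ of the product $\R^{n\times3}\times\R^{3\times n}\to\R^{n\times n}$ satisfies
\[
\max\{E,u\}\ \ge\ \frac1{45}\min\left\{\frac{2^Nu}{t},\ \sqrt{\frac ut}\right\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the configuration.} Put $\omega_j=2^{2^j}$. The columns of $B$ are
\begin{gather*}
\vect p_*=(1,-1,0),\qquad \vect q_*=(0,1,-1),\qquad \vect w=(2,-2,1),\\
\vect p_j=(\omega_j,-1,0),\quad \vect q_j=(0,\omega_j,-1)\quad(0\le j<N),\qquad \vect s_j=(\omega_j,0,-1)\quad(0\le j\le N).
\end{gather*}
The rows of $A$ are listed below, for $0\le j<N$, each with some columns orthogonal to it:
\[
\begin{array}{ll}
\vect a_j=(1,\omega_j,\omega_j) & \vect p_j,\ \vect q_*,\ \vect s_j,\ \text{and }\vect w\text{ if }j=0,\\
\vect b_j=(1,1,\omega_j) & \vect p_*,\ \vect q_j,\ \vect s_j,\\
\vect c_j=(1,\omega_j,\omega_j^2) & \vect p_j,\ \vect q_j,\ \vect s_{j+1},\\
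\vect d=(1,1,0) & \vect p_*,\ \vect w,\\
\vect e=(0,1,2) & \vect q_0,\ \vect w.
\end{array}
\]
All remaining rows and columns are zero. We call the listed row--column pairs \emph{incidences}. The inner product of each incidence has exactly one negative term.

\emph{Step 2: rigidity.} Consider any pair of matrices with the sign pattern of $(A,B)$, and keep the names of the rows and columns. For an incidence, let $\rho$ be its inner product divided by the modulus of the negative term, and let $g=\log(1+\rho)$. Thus $e^g$ is the sum of the positive terms divided by the modulus of the negative one. We write $G_r$ for a signed sum of $r$ of the numbers $g$. Different occurrences may denote different sums, but none of the sums depends on the matrices through its choice of terms or signs.

For a column $\vect v$, put $P(\vect v)=\log|v_1/v_2|$, $Q(\vect v)=\log|v_2/v_3|$ and $S(\vect v)=\log|v_1/v_3|$, where defined. If a row $\vect r$ is incident to a column of type $\vect p$, $\vect q$ or $\vect s$, then respectively
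\begin{equation}\label{eq:g}
g=P(\vect p)-\log\frac{r_2}{r_1},\qquad g=Q(\vect q)-\log\frac{r_3}{r_2},\qquad g=S(\vect s)-\log\frac{r_3}{r_1}.
\end{equation}
A row incident to one column of each type therefore gives $S(\vect s)-P(\vect p)-Q(\vect q)=G_3$. Define
\[
\xi_j=P(\vect p_j)-P(\vect p_*),\quad \chi_j=Q(\vect q_j)-Q(\vect q_*),\quad \zeta_j=S(\vect s_j)-P(\vect p_*)-Q(\vect q_*).
\]
The rows $\vect a_j,\vect b_j,\vect c_j$ give $\zeta_j-\xi_j=G_3$, $\zeta_j-\chi_j=G_3$ and $\zeta_{j+1}-\xi_j-\chi_j=G_3$. Hence
\begin{equation}\label{eq:double}
\zeta_{j+1}=2\zeta_j+G_9 .
\end{equation}
The rows $\vect d$ and $\vect e$ give $P(\vect w)=P(\vect p_*)+G_2$ and $Q(\vect w)=Q(\vect q_0)+G_2$. For $\vect r=\vect a_0$, equation \eqref{eq:g} gives $\log(r_2/r_1)=P(\vect p_0)+G_1$ and $\log(r_3/r_2)=Q(\vect q_*)+G_1$. So the incidence of $\vect a_0$ and $\vect w$ reads
\[
e^g=\frac{r_1w_1+r_3w_3}{r_2|w_2|}=e^{-\xi_0+G_3}+e^{-\chi_0+G_3},
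\]
which we rewrite as
\begin{equation}\label{eq:base}
\zeta_0=\log\bigl(e^{G_6}+e^{G_6'}\bigr)+G_1 .
\end{equation}
The function $\log(e^a+e^b)$ is $1$-Lipschitz in the maximum norm. Suppose that all the numbers $g$ of two pairs of matrices differ by at most $\gamma$. By \eqref{eq:base}, their values of $\zeta_0$ differ by at most $7\gamma$. By \eqref{eq:double}, their values of $\zeta_N$ differ by at most $16\cdot2^N\gamma$.

\emph{Step 3: two witnesses.} Let $\eta>\max\{E,u\}$. We may assume $\eta\le1/100$, since otherwise $\eta$ exceeds the claimed bound. Put $\lambda=e^{u/t}$. By the definition of $E$, there are a matrix $Y$ and pairs $(A_1,B_1)$, $(A_2,B_2)$ with
\[
\dist\bigl((A_1,B_1,A_1B_1),(A,B,Y)\bigr)\le\eta,\qquad
\dist\bigl((A_2,B_2,A_2B_2),(A,B,Y)^{[\lambda]}\bigr)\le\eta .
\]
Fix an incidence, and let $\rho_1,\rho_2$ be its values of $\rho$ in the two pairs. Let $\rho_0$ be the corresponding entry of $Y$ divided by the modulus of the negative term in $(A,B)$. Then
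\[
\dist(\rho_1,\rho_0)\le3\eta,\qquad\dist(\rho_2,\rho_0^{[\lambda]})\le3\eta .
\]
The incidence is exact in $(A,B)$, so $|\log(1+\rho_1)|\le4\eta$. It follows that $|\rho_0|,|\rho_1|,|\rho_2|\le5\eta$. Consequently $|\rho_1-\rho_0|\le16\eta^2$ and $|\rho_2-\rho_0^{[\lambda]}|\le16\eta^2$. Since $r\log(1/r)$ increases on $(0,1/e)$ and $\eta>u$, we also have
\[
|\rho_0-\rho_0^{[\lambda]}|\le(\lambda-1)\,5\eta\log\frac1{5\eta}\le\frac{2u}{t}\,5\eta\,t\log2\le7\eta^2 .
\]
Thus $|\rho_1-\rho_2|\le39\eta^2$, and the two values of $g$ differ by at most $42\eta^2$. By Step 2, the two values of $\zeta_N$ differ by at most $672\cdot2^N\eta^2$.

On the other hand, $\zeta_N$ is a signed sum of six logarithms of moduli of entries. It equals $2^N\log2$ for $(A,B)$ and $\lambda2^N\log2$ for $(A,B)^{[\lambda]}$. As $\lambda-1\ge u/t$, we obtain
\[
2^N\frac ut\log2\le12\eta+672\cdot2^N\eta^2 .
\]
One of the two terms on the right is at least half of the left side. So $\eta\ge2^Nu/(35t)$ or $\eta\ge\sqrt{u/t}/45$.
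\end{proof}

\begin{corollary}\label{cor:product}
In the standard model with unbounded exponents, the following hold.
\begin{enumerate}
\item[(i)] Suppose that a machine, possibly with oracle, multiplies $n\times3$ by $3\times n$ matrices with mixed error at most $a(n)u$ whenever $a(n)u\le1$. Then $a(n)\ge2^{n/7}$ for all large $n$. Some machine without oracle achieves $a(n)=2^{O(n)}$.
\item[(ii)] Neither multiplication nor inversion of square matrices has a mixed stable algorithm.
\item[(iii)] There are compatible amenable scalable functions $g$ and $h$, with a backward stable algorithm for $g$ and a mixed stable one for $h$, such that $g\circ h$ has no mixed stable algorithm.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take $t=N=\lfloor(n-4)/3\rfloor$ with $n$ large. Either $8a(n)u>1$, so that $a(n)>2^{N-3}$, or Theorem \ref{th:main}(i) gives $E\le(8a(n)+1)u$. In the second case Theorem \ref{th:product} yields $8a(n)+1\ge2^{N/2}/(45\sqrt N)$. The upper bound is Proposition \ref{prop:poly} with the tie constant in (a), where $m=6n$ and $d=2$.

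(ii) Perturbations preserve zero entries, so padding with zeros gives the claim for multiplication. A perturbation of the matrix on the left below has the form on the right, with diagonal $D_i$:
\[
\begin{bmatrix}I&A&0\\0&I&B\\0&0&I\end{bmatrix},\qquad
\begin{bmatrix}D_1&A'&0\\0&D_2&B'\\0&0&D_3\end{bmatrix}.
\]
The upper right block of the inverse of the latter is $(D_1^{-1}A'D_2^{-1})(B'D_3^{-1})$. So an inversion algorithm with mixed error $\eta$ multiplies matrices with mixed error $3\eta$.

(iii) Let $h$ form all products $a_{il}b_{lj}$, and let $g$ sum them over $l$. The obvious algorithm for $h$ has relative error $O(u)$. That for $g$ is backward stable, because each of its inputs occurs in just one sum. Both maps are amenable by \cite[Sections 5.5 and 6.2]{BNV}. The condition number of $h$ is polynomially bounded. That of $g$ at $h(A,B)$ is the largest condition number of one of the sums, and is at most that of $g\circ h$ at $(A,B)$. Hence $g$ and $h$ are compatible in the sense of \cite[Definition 5.6]{BNV}.
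\end{proof}

\begin{remark}
The square root in Theorem \ref{th:product} is sharp up to a factor $O(n)$, provided that $\eta=n\sqrt{u/t}$ is below a small absolute constant. Multiply the three columns of $A$ by $1+\theta_l$ with $\theta\in[0,\eta]^3$. For each entry of the product, scale its largest original term to modulus $1$, ignoring entries whose terms all vanish. The entry has modulus below $\gamma=\eta/(4n^2)$ for at most a fraction $1/(2n^2)$ of all $\theta$. So some $\theta$ avoids this for all entries, and we take the resulting product as the answer. Applying $[\lambda]$ to the terms, or to their sum, changes the sum by a relative amount $O(u/(t\gamma))=O(\eta)$. Hence $E=O(n\sqrt{u/t})$. For $n$ a suitable multiple of $t$, the best algorithm loses about half of the digits.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Up to constants, a computation in the standard model does three things. It reads the logarithms of its rounded data, up to one unknown factor $1+O(u/t)$. It computes with them discretely. It writes its result using the same factor. Apart from computability, the existence of a stable algorithm is therefore a geometric property of the problem, namely approximate invariance under power maps.

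Amenability does not imply this invariance, and neither does being a bilinear map with coefficients $0$ and $1$. The obstruction separates $\exp$ from $\log$, linear systems from inverses, and inner dimension $2$ from inner dimension $3$. It also shows that the composition theorem of \cite{BNV} does not extend to mixed stability in this model. Our results leave open how efficient the stable algorithms can be when they exist.

\appendix
\section{Proofs of the technical results}

\subsection{Proof of Lemma \ref{lem:rw}}\label{app:rw}
Let $v=u/1024=2^{-s}$, where $s=t+10$, and let $\tau=\log(1/v)$. Each rounded instruction has error at most $2v$ in $\dist$. Zero is treated exactly, and a change of sign costs at most $4v$. So we may consider positive arguments only.

\emph{The scale.} Compute $R_0=1/v$, with error at most $6v$. Compute $R_{j+1}=R_j^2$ when it is first needed, and store it for all later calls. For the analysis, define any $R_j$ that is never computed by exact squaring. Since $|\log R_{j+1}-2\log R_j|\le2v$, the limit $\lambda=\lim_j2^{-j}\log R_j/\tau$ exists, and
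\begin{equation}\label{eq:scale}
|\log R_j-2^j\lambda\tau|\le2v\qquad(j\ge0).
\end{equation}
In particular $|\lambda-1|\le8v/\tau$, so $|\log\lambda|\le u/t$.

\emph{Reading.} Given $r>0$, find the first $j$ for which $r\le R_j$ and the computed product $rR_j$ is at least the stored constant $1$. With $\varrho=\log R_j$ we then have $|\log r|\le\varrho+4v$. Put $r_0=r$ and $J=j+2s$. For $0\le i<J$, let $b_i=1$ if $r_i$ is at least the stored $1$, and $b_i=-1$ otherwise, and compute $r_{i+1}=r_i^2R_j^{-b_i}$. Then
\[
\log r_{i+1}=2\log r_i-b_i\varrho+e_i,\qquad|e_i|\le4v .
\]
If $|\log r_i|\le\varrho+\eta_i$ with $\eta_i\ge0$, the choice of $b_i$ gives $|\log r_{i+1}|\le\varrho+2\eta_i+8v$. Hence $|\log r_J|\le\varrho+12\cdot2^Jv$. With $\theta=\sum_{i<J}b_i2^{-i-1}$, we get
\[
|\log r-\theta\varrho|\le2^{-J}|\log r_J|+4v\le2^{-J}\varrho+16v\le17v .
\]
Return $2^\ell$ with $\ell=2^js\theta$. By \eqref{eq:scale} and $|\theta|\le1$, we have $\dist(2^{\lambda\ell},r)\le20v$. The cost is $O(s+\log(1+|\log r|))$.

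\emph{Writing.} Given $2^\ell$, put $T=\lambda\ell\log2$, so that $|T|\le|\ell|$. Let $i_0$ be the least integer with $2^{i_0}\ge4(|\ell|+1)$. We compute multipliers $g_i$ for $8-s\le i\le i_0$. For $i\ge0$ they are the successive squares of $g_0=2$. For $i<0$ we compute $g_i=1+2^i$, obtaining $2^i$ by repeated halving. Since $2^i\ge256v$ and $s\ge17$, the computed values satisfy
\[
2^{i-1}\le\log g_i\le2^{i+1}.
\]
Start from $r=1/g_{i_0}$, for which $0\le T-\log r\le3\cdot2^{i_0}$. For $i=i_0,\dots,8-s$ in turn, compute $r'=rg_i$. If $\Read(r')\le2^\ell$, replace $r$ by $r'$ and repeat. Otherwise pass to the next $i$.

By the bound for $\Read$, we always have $\log r\le T+20v$. On leaving level $i$, we have $\log r\ge T-2^{i+1}-22v$. Each replacement increases $\log r$ by at least $2^{i-2}$, so there are $O(1)$ replacements per level. At the end $|\log r-T|\le534v$. There are $O(s+\log(1+|\ell|))$ levels, which gives the stated cost. Including signs, the two errors are at most $24v\le u/2$ and $538v\le u$. \qed

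\subsection{Proof of Proposition \ref{prop:poly}}\label{app:poly}
Delete the variables that vanish at $z$. Answer $0$ for the components that have no surviving monomial, and disregard them. For the others, let $\mu_j(x)$ be the largest value of $|x^\alpha|$ over the monomials of $f_j$.

\emph{Step 1: a nearby point with limited cancellation.} Let $P=\prod_jf_j$, which has degree at most $D=nd$. Its Newton polytope is the Minkowski sum of those of the $f_j$, and the coefficients at its vertices are nonzero integers. So some term of $P$ has modulus at least $\prod_j\mu_j(z)$ at $z$.

Write $z(\theta)=(z_i(1+\theta_i))_i$, and let $H$ be the maximum of $|P(z(\theta))|$ on $[0,u]^m$. By Markov's inequality, differentiation increases the maximum norm on this cube by a factor of at most $2D^2/u$. So the coefficients of $P(z(\theta))$ in $\theta$ are at most $(2D^2/u)^DH$ in modulus. Re-expanding in the variables $1+\theta_i$ multiplies this bound by at most $(2(m+1))^D$, and the new coefficients are the terms of $P$ at $z$. Therefore
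\[
H\ge\left(\frac{u}{4(m+1)D^2}\right)^{D}\prod_j\mu_j(z).
\]
Choose a rational $\theta\in[0,u]^m$ at which $|P(z(\theta))|$ exceeds half of this bound. For $z\in\D^m$ it can be found by search. Put $\bar z=z(\theta)$ and $y=f(\bar z)$. We have $|f_j(\bar z)|\le2^h\mu_j(\bar z)$ and $\mu_j(\bar z)\le e^{du}\mu_j(z)$ for each $j$. It follows that $y_j\neq0$ and
\begin{equation}\label{eq:nocancel}
\bigl|\log|y_j|-\log\mu_j(\bar z)\bigr|\le bt
\end{equation}
for a universal polynomial $b=b(m,n,d,h)\ge h$.

\emph{Step 2: a witness for each twin.} Let $(x,\lambda)$ be a twin of $z$, and put $\varepsilon=\lambda-1$. Apply the definition of $\Delta$ with $L_i=\log|\bar z_i|$ and $T=8bt$. Let $\beta_j$ be the common value of $\langle\alpha,B\rangle$ on the monomials of $f_j$ of gap at most $T$. Then
\begin{equation}\label{eq:beta}
|\beta_j-\log\mu_j(\bar z)|\le d\Delta T .
\end{equation}
Since $|\varepsilon|T\le16bu$, a suitable choice of $p$ ensures that $2|\varepsilon|d\Delta T\le1/2$. Define $x'_i=\bar z_ie^{\varepsilon B_i}$. Then
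\[
\dist(x',x)\le\dist(x',\bar z^{[\lambda]})+\lambda u+u\le|\varepsilon|\Delta T+3u .
\]
Writing $f_j=\sum_\alpha c_\alpha x^\alpha$, we have
\[
e^{-\varepsilon\beta_j}f_j(x')-y_j=\sum_\alpha c_\alpha\bar z^\alpha\bigl(e^{\varepsilon(\langle\alpha,B\rangle-\beta_j)}-1\bigr).
\]
Monomials of gap at most $T$ contribute nothing. A monomial of gap $G>T$ has $|\langle\alpha,B\rangle-\beta_j|\le G+2d\Delta T$. Its contribution is therefore at most
\[
|c_\alpha|\,\mu_j(\bar z)\,e^{-G}e^{G/2+1/2}\le2|c_\alpha|\,\mu_j(\bar z)\,e^{-T/2}.
\]
By \eqref{eq:nocancel}, the whole sum is at most $2^{h+1}e^{bt-T/2}|y_j|\le u|y_j|$. Finally, $y_j^{[\lambda]}=y_je^{\varepsilon\log|y_j|}$, so \eqref{eq:nocancel} and \eqref{eq:beta} give
\[
\dist\bigl(f_j(x'),y_j^{[\lambda]}\bigr)\le2u+|\varepsilon|(d\Delta T+bt).
\]
Thus $(x,y^{[\lambda]})$ is within $O(bd\Delta u)$ of the point $(x',f(x'))$ of the graph. \qed

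\begin{thebibliography}{99}
\bibitem{Bel} C.~Beltr\'an, \emph{Univariate amenable functions}, arXiv:2507.17404, 2025.
\bibitem{BNV} C.~Beltr\'an, V.~Noferini, and N.~Vannieuwenhoven, \emph{When can forward stable algorithms be composed stably?}, IMA J. Numer. Anal., 44 (2024), pp.~886--919. Numbering follows the 2021 version of arXiv:2109.10610.
\bibitem{Bor} F.~Bornemann, \emph{A model for understanding numerical stability}, IMA J. Numer. Anal., 27 (2007), pp.~219--231.
\bibitem{Cuc} F.~Cucker, \emph{A theory of complexity, condition, and roundoff}, Forum Math. Sigma, 3 (2015), e4.
\bibitem{dJ} L.~S. de~Jong, \emph{Towards a formal definition of numerical stability}, Numer. Math., 28 (1977), pp.~211--219.
\bibitem{Dem} J.~Demmel, \emph{The complexity of accurate floating point computation}, in Proceedings of the ICM, Beijing, 2002; arXiv:math/0305004.
\bibitem{DDH} J.~Demmel, I.~Dumitriu, and O.~Holtz, \emph{Toward accurate polynomial evaluation in rounded arithmetic}, in Foundations of Computational Mathematics, Santander 2005, Cambridge University Press, 2006; arXiv:math/0508350.
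\bibitem{DDHK} J.~Demmel, I.~Dumitriu, O.~Holtz, and P.~Koev, \emph{Accurate and efficient expression evaluation and linear algebra}, Acta Numer., 17 (2008), pp.~87--145.
\bibitem{GPS} J.~E. Goodman, R.~Pollack, and B.~Sturmfels, \emph{Coordinate representation of order types requires exponential storage}, in Proc. 21st ACM Symposium on Theory of Computing, 1989, pp.~405--410.
\bibitem{Hig} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.
\bibitem{Knu} D.~E. Knuth, \emph{The Art of Computer Programming}, vol.~1, 3rd ed., Addison-Wesley, 1997.
\bibitem{MS} G.~Malajovich and M.~Shub, \emph{A theory of NP-completeness and ill-conditioning for approximate real computations}, J. ACM, 66 (2019); arXiv:1803.03600.
\bibitem{Mil} W.~Miller, \emph{Computational complexity and numerical stability}, SIAM J. Comput., 4 (1975), pp.~97--107.
\bibitem{Pry} J.~D. Pryce, \emph{A new measure of relative error for vectors}, SIAM J. Numer. Anal., 21 (1984), pp.~202--215.
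\bibitem{RST} J.~Richter-Gebert, B.~Sturmfels, and T.~Theobald, \emph{First steps in tropical geometry}, Contemp. Math., 377 (2005), pp.~289--317.
\bibitem{Ske} R.~D. Skeel, \emph{Iterative refinement implies numerical stability for Gaussian elimination}, Math. Comp., 35 (1980), pp.~817--832.
\bibitem{TWW} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, 1988.
\bibitem{Vir} O.~Viro, \emph{Dequantization of real algebraic geometry on logarithmic paper}, in European Congress of Mathematics (Barcelona, 2000), vol.~I, Birkh\"auser, 2001, pp.~135--146.
\bibitem{ZH} L.~Zielinski and J.~Hsu, \emph{Synthesizing backward error bounds, backward}, arXiv:2604.15633, 2026.
\end{thebibliography}

\end{document}
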